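# Sharing without Lotteries: Exact Conditions under Self-Financed Inspections

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator must decide whether a commercial user may share a resource held by a non-commercial incumbent. The commercial user can be charged, the incumbent can only be inspected, and expected fees must equal expected inspection costs. Bobbio et al. (2025) state that the optimal mechanism is deterministic when commercial values are regular and inspections are sufficiently expensive. For independent types with positive continuous densities on bounded intervals, we determine exactly which value distributions guarantee a deterministic optimum, whatever the incumbent's parameters and the inspection cost.

If interference does not depend on commercial value, the condition is strictly weaker than regularity. If it may grow at most one-for-one with commercial value, the condition is regularity. If it is proportional to commercial value, and inspection and allocation may be drawn jointly, no distribution gives the guarantee. In this last case determinism also fails for some regular distributions in the original formulation. We solve the jointly randomized problem for every positive inspection cost and correct the earlier threshold formula. Under a no-deficit constraint, we extend the first positive result to several incumbents and to all Bayesian mechanisms.

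**Keywords:** Mechanism Design · Costly Inspection · Spectrum Sharing · Randomization

## 1 Introduction

A satellite operator asks to transmit next to a band used by a radio telescope. The operator knows what access is worth, and the astronomers know how much of their work it would spoil. A fee can screen the operator. The astronomers can neither pay nor be paid, so their claims must be checked by measurement. If the regulator has no budget of its own, the fee must also pay for the measurements.

Bobbio, Berry, Honig, Nguyen, Subramanian and Vohra [4] introduced this problem. They consider *independent* interference, which does not vary with the commercial user's value, and *power* interference, which is proportional to it. Their main theorem says that optimal allocation and inspection decisions are deterministic under both technologies. It assumes a regular distribution of commercial values and an inspection cost above a level $K_{\rm low}$. The conclusion matters because an agency can defend a published threshold more easily than a coin toss. When, exactly, can the regulator do without lotteries?

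### Contributions

**Determinism.** We characterize the value distributions for which a deterministic optimum always exists (Theorem 1). Under independent interference, the condition is that no price lottery creates more commercial value than its own average transaction price would. Regularity implies this condition, and so does an increasing generalized failure rate. Regularity is itself the exact condition for a much larger class of technologies: those whose interference grows at most one-for-one with commercial value.

**Solution structure.** When inspection and allocation may be drawn jointly, a lottery over at most two price schedules is optimal, with no regularity assumption (Theorem 2). For $K\le K_{\rm low}$, a range that [4] explores numerically, one schedule suffices under both of their technologies. For independent interference, regular values and $K>K_{\rm low}$, we give the unique optimal threshold (Theorem 3). Already for uniform priors it differs from the threshold in [4].

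**Several incumbents.** Under independent interference, our condition and a no-deficit constraint, a deterministic schedule is optimal for any number of incumbents. It cannot be improved by Bayesian incentives or by adaptive inspections (Theorem 4).

**Inefficiency.** Under power interference, the determinism theorem of [4] is false, even in their formulation and with a truncated exponential prior. Lotteries can multiply the gain from inspection by an arbitrarily large factor (Theorem 5).

**Paper structure.** Section 2 gives the model, Section 3 the optimal mechanisms, and Section 4 the loss from determinism. Section 5 concludes. The proofs are in Appendices A–C.

### 1.1 Related Work

The closest work is [4], which adds a privately informed commercial user to the model of [3]. Costly verification goes back to Townsend [11]. Ben-Porath, Dekel and Lipman [1] study it without transfers, and Erlanson and Kleiner [6] treat binary collective decisions. From these two papers we take the net type in (5) below, and from [6] the rule of inspecting decisive claims. Ben-Porath, Dekel and Lipman [2] show that randomization has no value in a related class of evidence problems. In [1, 6] verification costs enter the objective. Here they enter a budget constraint, which can make randomization necessary.

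We use Myerson's payment identity [9] and price the budget with a multiplier, as Myerson and Satterthwaite [10] do. That one linear constraint calls for a mixture of two rules is familiar; see Yang and Yang [12] for monotone rules. Price lotteries are known to help a seller whose revenue curve is not concave [8, 9]. Our contribution is to identify when the mixture can be removed. The general purification theorem of Chen, He, Li and Sun [5] does not answer this question, because it preserves Bayesian rather than ex post incentives.

## 2 Model

The incumbent values exclusive use at $v>0$ and has a private type $\alpha\sim F$ on $[0,\bar\alpha]$. The commercial user (CU) has a private value $u\sim G$ on $[0,\bar u]$. The types are independent, and their densities $f,g$ are continuous and positive on these intervals. An inspection costs $K>0$ and reveals $\alpha$.

Sharing costs the incumbent $h=\min\{v,t(\alpha,u)\}$. We allow any continuous *technology* $t$ that is nondecreasing in $\alpha$ and positive for $\alpha,u>0$. Independent interference is $t=\alpha$, and power interference is $t=\alpha u$. Exclusivity changes welfare by $w=h-u$. Write

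$$
S=1-G,\qquad r(u)=\frac{S(u)}{g(u)}-u,\qquad R(p)=pS(p)=\int_0^p r\,dG,\qquad V(p)=\int_p^{\bar u}u\,dG .
$$

A price $p$ raises revenue $R(p)$ and creates commercial value $V(p)$. We call $G$ *regular* if $r$ is nonincreasing. (In one place [4] writes $r$ for our $gr$. We follow the definition used in their optimization problem and their proofs.)

Let $a(\alpha,u)$ be the probability of exclusivity and $c(\alpha,u)$ the probability of inspection. The CU is truthful when $a$ is nonincreasing in $u$ and it pays the Myerson payment, whose expectation is $\mathbb E[ra]$. An incumbent caught lying must share. The regulator solves the following problem over measurable $(a,c)$.

**Formulation 1.** Maximize $\mathbb E[wa]$ subject to

$$\mathbb E[ra]=K\,\mathbb E[c],\tag{1a}$$

$$a(\alpha,u)-c(\alpha,u)\le a(0,u)\le a(\alpha,u),\tag{1b}$$

$$0\le c\le a\le1,\qquad a\text{ nonincreasing in }u.\tag{1c}$$

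To implement a solution, draw a uniform $z\in[0,1]$. Inspect if $z\le c$, and grant exclusivity if $z\le a$ and no lie was found. A liar then obtains exclusivity with probability $a-c$.

The *original formulation* of [4] draws inspection and allocation independently, so it has $a(1-c)$ in place of $a-c$ in (1b). Since $a-c\le a(1-c)$, its feasible set is contained in ours.

A *schedule* is a nondecreasing function $\phi:[0,\bar\alpha]\to[0,\bar u]$, and $\phi(0)$ is its *floor*. It defines the deterministic mechanism

$$
a=\mathbf 1\{u\le\phi(\alpha)\},\qquad c=\mathbf 1\{\phi(0)<u\le\phi(\alpha)\}.
$$

Its objective value and budget surplus are

$$
\mathcal W(\phi)=\mathbb E\int_0^{\phi(\alpha)}w\,dG,\qquad
\mathcal B(\phi)=\mathbb E\big[R(\phi(\alpha))-K\big(G(\phi(\alpha))-G(\phi(0))\big)\big].
$$

A schedule with $\mathcal B(\phi)=0$ is feasible in both formulations. Hence a schedule that is optimal in Formulation 1 is also optimal in the original formulation.

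## 3 Properties of the Optimal Mechanism

For a random price $P\in[0,\bar u]$ with $\mathbb ES(P)>0$, the *average transaction price* is $\bar p=\mathbb ER(P)/\mathbb ES(P)$.

**Definition.** $G$ is *lottery-proof* if $\mathbb EV(P)\le V(\bar p)$ for every such $P$.

We say that $G$ *guarantees determinism* for a class of technologies if some schedule is optimal for every technology in the class and every $F$, $v$ and $K$.

**Theorem 1.** *In Formulation 1:*

1. *$G$ guarantees determinism for independent interference if and only if it is lottery-proof.*
2. *$G$ guarantees determinism for the technologies with $t(\alpha,u)-u$ nonincreasing in $u$ if and only if it is regular.*
3. *No $G$ guarantees determinism for power interference.*

*Whenever the guarantee fails, there is an instance in which no solution with $a\in\{0,1\}$ almost everywhere is optimal. Parts 1 and 2 also hold in the original formulation.*

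To see where the condition comes from, suppose that harm is either negligible or enormous. An enormous claim must be inspected whenever the CU is willing to pay the floor. Inspection then acts as a constant cost per sale, and budget balance fixes the average transaction price. A lottery helps exactly when it creates more value at that average.

The condition can be checked without reference to lotteries. Let $\varepsilon(k)=kg(k)/S(k)$ be the generalized failure rate [7].

**Lemma 1.** *$G$ is lottery-proof if and only if*

$$
V(p)+\varepsilon(k)(p-k)S(p)\le V(k)\qquad\text{for all }k\in(0,\bar u),\ p\in[0,\bar u].\tag{2}
$$

*This holds if $G$ is regular, and it holds if $\varepsilon$ is nondecreasing.*

For example, let $g(u)\propto1/(1+u)$ with $\bar u>e^2-1$. Then $\varepsilon(u)=\frac{u}{1+u}\big/\ln\frac{1+\bar u}{1+u}$ is increasing, while $r'(0)=\ln(1+\bar u)-2>0$. This distribution is lottery-proof but not regular.

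In the other direction, for smooth $g$ the second-order condition for (2) at $p=k$ is $\varepsilon(k)r'(k)\le1$. Since $r'=-2-Sg'/g^2$, it fails if the density drops steeply enough at $k$.

### 3.1 Optimal Policy for General Interference

For $\lambda\in\mathbb R$, define

$$
D(\lambda)=\max_\phi\{\mathcal W(\phi)+\lambda\mathcal B(\phi)\},\qquad
H_\lambda(\alpha,p)=\int_0^p\big(w+\lambda r-\lambda K\big)\,dG .
$$

A schedule attaining $D(\lambda)$ is called *$\lambda$-optimal*.

**Theorem 2.** *For every technology and all $F,G,v,K$,*

$$
D(\lambda)=\max_{\beta\in[0,\bar u]}\Big\{\lambda KG(\beta)+\mathbb E\max_{p\in[\beta,\bar u]}H_\lambda(\alpha,p)\Big\},\tag{3}
$$

*and the value of Formulation 1 is $\min_{\lambda\in\mathbb R}D(\lambda)$. At any minimizer $\lambda$, some lottery over two $\lambda$-optimal schedules is optimal. One such schedule suffices if $\lambda\le0$, or if the maximizing $\beta$ in (3) is unique.*

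Under independent interference, the first-best price is $\phi^{\rm FB}=\min\{v,\alpha,\bar u\}$. Under power interference with $\bar\alpha>1$, it is $\phi^{\rm FB}=\min\{v,\bar u\}\mathbf 1\{\alpha>1\}$. In both cases the threshold of [4] is

$$K_{\rm low}=\mathbb ER(\phi^{\rm FB})\big/\,\mathbb EG(\phi^{\rm FB}).$$

**Corollary 1.** *Consider either of these two cases, with any $G$. If $K\le K_{\rm low}$, a schedule with floor zero is optimal. If $K>K_{\rm low}$, every minimizer of $D$ is positive.*

### 3.2 Optimal Policy for Independent Interference

Let $t=\alpha$. For $\lambda>0$, put $\psi(u)=u-\lambda r(u)$ and

$$
J(y,p)=\int_0^p(y-\psi)\,dG=y-V(0)+V(p)+(\lambda p-y)S(p).\tag{4}
$$

Define $\theta$ and the *net harm* $\omega$ by

$$
\mathbb E(\theta+\lambda K-h)_+=\lambda K,\qquad \omega(\alpha)=\max\{\theta,\ h(\alpha)-\lambda K\}.\tag{5}
$$

The first equation has a unique solution. Indeed, its left side is continuous in $\theta$, ranges from $0$ to $\infty$, and is strictly increasing where positive.

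**Theorem 3.** *Let $t=\alpha$ and $K>K_{\rm low}$, and let $\lambda$ minimize $D$. If $G$ is lottery-proof, some optimal schedule has $\phi(\alpha)\in\arg\max_pJ(\omega(\alpha),p)$ for almost every $\alpha$. If $G$ is regular, the optimum of each formulation is unique up to null sets and is given by*

$$
\phi(\alpha)=\psi^{-1}\big(\min\{\omega(\alpha),\psi(\bar u)\}\big).
$$

The threshold stated in [4] is piecewise linear with slopes $0$ and $1$. Take uniform priors on $[0,1]$ and $v=1$, so that $K_{\rm low}=1/3$. For every $K>1/3$, Theorem 3 gives

$$
\phi(\alpha)=\frac{\lambda+\max\{\theta,\alpha-\lambda K\}}{1+2\lambda},\qquad\lambda>0 .
$$

This schedule is not constant, since a constant interior price would run a surplus. It therefore has slope $1/(1+2\lambda)\in(0,1)$ on an interval. So the threshold of [4] is not optimal in this example, and their knapsack program searches a family that omits the optimum.

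### 3.3 Optimal Policy for Several Incumbents

Now suppose that sharing harms $m\ge1$ incumbents. Incumbent $i$ has type $\alpha_i\sim F_i$, harm $h_i=\min\{v_i,\alpha_i\}$ and inspection cost $K_i>0$. All types are independent, with densities as before. The objective is $\mathbb E[wa]$ with $w=\sum_ih_i-u$.

A schedule is now a Borel price $\phi(\alpha_1,\dots,\alpha_m)\in[0,\bar u]$ that is nondecreasing in each coordinate. Write $\phi^i(\alpha)=\phi(0,\alpha_{-i})$. The CU is offered access at price $\phi$. Incumbent $i$ is inspected when $\phi^i<u\le\phi$, and a detected lie leads to sharing.

Truth-telling is an ex post equilibrium. The CU faces a posted price. If $u\le\phi^i$, incumbent $i$ obtains exclusivity by telling the truth. Otherwise, any lie that would win exclusivity is inspected.

We compare schedules with all protocols that use messages, lotteries, payments by the CU and adaptively chosen inspections. A protocol together with a Bayes–Nash equilibrium is *admissible* if every type of the CU has a nonnegative expected payoff and expected payments are at least expected inspection costs.

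**Theorem 4.** *If $G$ is lottery-proof, then for every $m$ and all $(F_i,v_i,K_i)$, some schedule is optimal among all admissible protocols.*

## 4 Inefficiency of Deterministic Mechanisms

Let $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm orig}$ be the values of Formulation 1 and of the original formulation. Let $\mathrm{DET}$ be the value of Formulation 1 when $a$ must be binary almost everywhere. Put $R^*=\max_pR(p)$ and $N^*=\max_p pV(p)$.

**Theorem 5.** *Let $t=\alpha u$, $\mathbb E\alpha=1$ and $v\ge\bar\alpha\bar u$. For every $G$, as $K\to\infty$,*

$$
K\cdot\mathrm{OPT}\to(\bar\alpha-1)\bar uR^*,\qquad
K\cdot\mathrm{DET}\to(\bar\alpha-1)N^*,\qquad
\liminf K\cdot\mathrm{OPT}_{\rm orig}\ge\tfrac14(\bar\alpha-1)\bar uR^* .
$$

*Moreover, $N^*<\bar uR^*$.*

In these instances every mechanism without inspection has objective value zero. The theorem therefore compares gains from inspection, not total welfare. For uniform $G$, the ratio $\mathrm{OPT}/\mathrm{DET}$ tends to $3\sqrt3/4$. Since $\bar\alpha$ may be arbitrarily close to $1$, the one-for-one growth bound in Theorem 1(2) cannot be raised in Formulation 1.

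**Corollary 2.** *In Theorem 5, let $g(u)\propto e^{-u}$ with $\bar u\ge10$. Then $G$ is regular, and $\mathrm{OPT}_{\rm orig}>(\bar u/10)\,\mathrm{DET}>0$ for all sufficiently large $K$.*

Under power interference, inspections are most valuable when $u$ is high. A deterministic mechanism that protects a claim at a high $u$ must inspect it all the way down to the floor. A random floor can be low to raise revenue and high to spend it well.

## 5 Conclusions & Future Work

Whether lotteries can be avoided depends on how fast interference grows with commercial value. With no growth, the exact requirement on $G$ is lottery-proofness. With growth at most one-for-one, it is regularity. If faster growth is allowed, no requirement on $G$ suffices in Formulation 1, although one binary draw is always enough.

### Future Work

**Independent draws.** When lotteries are needed, we have not determined the optimum of the original formulation, which forbids correlating inspection with allocation.

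**Competing commercial users.** We do not know the exact condition for determinism when there are several CUs.

## A Appendix: Technical Preliminaries

**Proof of Lemma 1.** Assume (2). If $\bar p>0$, take $k=\bar p$ and $p=P$. Since $\mathbb E[(P-\bar p)S(P)]=0$, taking expectations gives $\mathbb EV(P)\le V(\bar p)$. If $\bar p=0$, this inequality is immediate.

Conversely, let $P=p$ with probability $s$ and $P=k$ otherwise. Then $\bar p=k+s(p-k)S(p)/S(k)+o(s)$. Lottery-proofness gives

$$
V(k)+s\big(V(p)-V(k)\big)\le V(k)-s\,\varepsilon(k)(p-k)S(p)+o(s),
$$

and letting $s\downarrow0$ yields (2).

For $0<p<\bar u$, the derivative in $p$ of the left side of (2) is $g(p)$ times

$$
\varepsilon(k)\big(r(p)+k\big)-p=p\Big(\frac{\varepsilon(k)}{\varepsilon(p)}-1\Big)+\varepsilon(k)(k-p).
$$

This expression vanishes at $p=k$. If $r$ is nonincreasing, the left form is positive for $p<k$ and negative for $p>k$. If $\varepsilon$ is nondecreasing, the right form has these signs. In both cases the maximum is at $p=k$, which is (2). ∎

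The next lemma is the only place where our positive results use lottery-proofness.

**Lemma 2.** *Let $G$ be lottery-proof and $\lambda>0$. If $p_1<p_2$ both maximize $J(y,\cdot)$, then $\lambda p_1\ge y$.*

*Proof.* Suppose $\lambda p_1<y$. Let $P=p_2$ with a small positive probability and $P=p_1$ otherwise, so that $\lambda\bar p<y$. Choose $p'\in(p_1,p_2)$ with $V(p')=\mathbb EV(P)$. Since $V$ is strictly decreasing, lottery-proofness gives $p'\ge\bar p$.

The function $V(p)-p'S(p)=\int_p^{\bar u}(u-p')\,dG$ has the unique maximizer $p'$. Averaging it over $P$ gives $S(p')<\mathbb ES(P)$. Therefore

$$
(\lambda p'-y)S(p')\ge(\lambda\bar p-y)S(p')>(\lambda\bar p-y)\,\mathbb ES(P)=\mathbb E[(\lambda P-y)S(P)].
$$

By (4), $J(y,p')>\mathbb EJ(y,P)=\max_pJ(y,p)$, a contradiction. ∎

The next lemma applies to the setting of Section 2 and to that of Section 3.3. In the latter, $\mathcal W$ and $D$ are defined as before, with

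$$\mathcal B(\phi)=\mathbb E\Big[R(\phi)-\sum_iK_i\big(G(\phi)-G(\phi^i)\big)\Big].$$

**Lemma 3.** *The maximum defining $D$ is attained, and $D$ has a minimizer on each of $I=\mathbb R$ and $I=[0,\infty)$. At any such minimizer $\lambda$, some $\lambda$-optimal $\phi^+$ has $\mathcal B(\phi^+)\ge0$. If $\lambda$ is interior to $I$, some $\lambda$-optimal $\phi^-$ has $\mathcal B(\phi^-)\le0$.*

*Proof.* We use Helly's selection theorem: a uniformly bounded sequence of coordinatewise monotone functions on a box has an almost everywhere convergent subsequence (see [12, Section 2]). Given a sequence of schedules, apply it on the type space and on each face $\{\alpha_i=0\}$. For one incumbent, the face is the point $0$. The pointwise upper limit of the resulting subsequence is a schedule. By bounded convergence, $\mathcal W$ and $\mathcal B$ converge to their values at that schedule. Thus the set of pairs $(\mathcal W,\mathcal B)$ is compact, and $D$ is a finite convex function whose defining maximum is attained.

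A constant interior price has $\mathcal B>0$. The schedule equal to $\bar u$ when all types are positive, and to $0$ otherwise, has $\mathcal B<0$. Hence $D(\lambda)\to\infty$ as $|\lambda|\to\infty$, and minimizers exist.

Let $\lambda$ be a minimizer, let $\lambda_n\in I$ tend to $\lambda$, and let $\phi_n$ be $\lambda_n$-optimal. Then

$$
D(\lambda)\le D(\lambda_n)\le D(\lambda)+(\lambda_n-\lambda)\mathcal B(\phi_n).
$$

Taking $\lambda_n\downarrow\lambda$ and using compactness gives $\phi^+$. Taking $\lambda_n\uparrow\lambda$ gives $\phi^-$. ∎

## B Appendix: Deriving the Optimal Policy

### B.1 General Interference

**Proof of Theorem 2.** Every schedule satisfies

$$
\mathcal W(\phi)+\lambda\mathcal B(\phi)=\lambda KG(\phi(0))+\mathbb EH_\lambda(\alpha,\phi(\alpha)).\tag{6}
$$

For $p<p'$, the difference $H_\lambda(\alpha,p')-H_\lambda(\alpha,p)$ is nondecreasing in $\alpha$. So the largest maximizer of $H_\lambda(\alpha,\cdot)$ on $[\beta,\bar u]$ is nondecreasing in $\alpha$. Using it for $\alpha>0$ and setting $\phi(0)=\beta$ gives a schedule. This proves (3). It also shows that a schedule is $\lambda$-optimal exactly when its floor attains the outer maximum in (3) and its prices attain the inner maximum almost everywhere.

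*Upper bound.* Let $(a,c)$ be feasible. For $z\in(0,1)$, put $p_z(\alpha)=\sup\{u:a(\alpha,u)>z\}$, with $\sup\emptyset=0$. Then $p_z(\alpha)\ge p_z(0)$. For each $\alpha$ and almost every $u$, we have $a(\alpha,u)=\int_0^1\mathbf 1\{u\le p_z(\alpha)\}\,dz$. If $\lambda\ge0$, then (1a) and (1b) give

$$
\begin{aligned}
\mathbb E[wa]&=\mathbb E[(w+\lambda r)a-\lambda Kc]\\
&\le\mathbb E[(w+\lambda r-\lambda K)a]+\lambda K\,\mathbb E\,a(0,u)\\
&=\int_0^1\big\{\mathbb EH_\lambda(\alpha,p_z(\alpha))+\lambda KG(p_z(0))\big\}\,dz\ \le\ D(\lambda).
\end{aligned}
$$

If $\lambda<0$, use $c\le a$ instead. This gives $\mathbb E[wa]\le\int_0^1\mathbb EH_\lambda(\alpha,p_z(\alpha))\,dz$, which is at most $D(\lambda)$ by taking $\beta=0$ in (3).

*Attainment.* Let $\lambda$ minimize $D$, and take $\phi^\pm$ from Lemma 3. Mix them so that the expected surplus is zero. The constraints of Formulation 1 are linear, so the mixture is feasible. Its value is $D(\lambda)$.

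*One schedule.* It suffices to join $\phi^-$ to $\phi^+$ by a path of $\lambda$-optimal schedules along which $\mathcal B$ is continuous. Some schedule on the path then has $\mathcal B=0$ and $\mathcal W=D(\lambda)$.

If the maximizing $\beta$ is unique, the two floors agree. If $\lambda\le0$, first lower both floors continuously to zero, leaving all other prices fixed. By (6), this preserves $\lambda$-optimality. We may therefore assume that the floors agree.

Let $\phi_x^\pm$ equal $\phi^\pm$ on $[0,x]$ and $\max\{\phi^+,\phi^-\}$ on $(x,\bar\alpha]$. These are $\lambda$-optimal schedules, and their surpluses are continuous in $x$. They equal $\phi^\pm$ at $x=\bar\alpha$ and coincide at $x=0$. This is the required path. ∎

**Proof of Corollary 1.** In both cases, $\phi^{\rm FB}(\alpha)$ is the unique maximizer of $H_0(\alpha,\cdot)$ for almost every $\alpha$, and it tends to zero as $\alpha\downarrow0$. Every $0$-optimal schedule therefore has floor zero and surplus

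$$B_0=(K_{\rm low}-K)\,\mathbb EG(\phi^{\rm FB}).$$

Moreover, $D(\lambda)\ge D(0)+\lambda B_0$ for all $\lambda$.

If $B_0\ge0$, some minimizer has $\lambda\le0$, and Theorem 2 gives an optimal schedule that is $\lambda$-optimal. Its floor is zero, by the preceding paragraph if $\lambda=0$ and by (6) if $\lambda<0$. If $B_0<0$, the inequality excludes negative minimizers, and Lemma 3 excludes $\lambda=0$. ∎

**Proof of sufficiency in Theorem 1(2).** Let $\lambda$ minimize $D$. By Theorem 2 we may assume $\lambda>0$. Both $w=\min\{v-u,t-u\}$ and $r$ are nonincreasing in $u$. Hence $H_\lambda(\alpha,G^{-1}(q))$ is concave in $q$. By (6), the schedules

$$
\phi_s=G^{-1}\big(sG(\phi^+)+(1-s)G(\phi^-)\big),\qquad 0\le s\le1,
$$

are all $\lambda$-optimal. Their surplus is continuous in $s$, so it vanishes for some $s$. ∎

### B.2 Independent Interference

We work with $m\ge1$ incumbents and fix $\lambda>0$. Define $\theta_i$ and $\omega_i$ by (5), using $h_i$ and $K_i$. Put $\theta=\sum_i\theta_i$, $\omega=\sum_i\omega_i$ and $\delta_i=(\theta_i+\lambda K_i-h_i)_+$. Then

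$$
\mathbb E\delta_i=\lambda K_i,\qquad \omega_i=h_i-\lambda K_i+\delta_i.\tag{7}
$$

The set $L_i=\{\alpha_i:\delta_i>0\}$ is an interval containing $0$, and $\omega_i=\theta_i$ on it. Let $x_i$ be its right endpoint and $\ell_i>0$ its probability. Since $h_i>0$ almost surely, (7) gives

$$
\lambda K_i(1-\ell_i)=\mathbb E[(\theta_i-h_i)\mathbf 1_{L_i}]<\theta_i\ell_i .\tag{8}
$$

In particular, $\theta_i>0$.

**Lemma 4.** *We have $D(\lambda)=\mathbb E\max_pJ(\omega,p)$. A schedule is $\lambda$-optimal if and only if*

*(a) $\phi(\alpha)$ maximizes $J(\omega(\alpha),\cdot)$ almost everywhere, and*

*(b) for each $i$, $\phi=\phi^i$ almost everywhere on $\{\alpha_i\in L_i\}$.*

*Proof.* Since $\phi^i$ does not depend on $\alpha_i$, we have $\lambda K_i\mathbb EG(\phi^i)=\mathbb E[\delta_iG(\phi^i)]$. With (7), this gives

$$
\mathcal W(\phi)+\lambda\mathcal B(\phi)=\mathbb EJ(\omega,\phi)-\sum_i\mathbb E\big[\delta_i\big(G(\phi)-G(\phi^i)\big)\big].
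$$

The right side is at most $\mathbb E\max_pJ(\omega,p)$, with equality exactly under (a) and (b). The largest maximizer of $J(y,\cdot)$ is nondecreasing in $y$. Evaluating it at $y=\omega(\alpha)$ gives a schedule that satisfies (a) and (b). ∎

The function $J(\theta,\cdot)$ may have several maximizers. The next lemma shows that budget balance rules out a lottery between them.

**Lemma 5.** *Let $G$ be lottery-proof, and let $\phi^\pm$ be $\lambda$-optimal with $\mathcal B(\phi^-)\le0\le\mathcal B(\phi^+)$. Then some $\lambda$-optimal schedule has $\mathcal B=0$.*

*Proof.* We may assume that both inequalities are strict. Let $L=\prod_iL_i$. By (b), averaging $\phi^\pm$ over any one coordinate leaves it unchanged almost everywhere on $L$. So $\phi^\pm$ equals a constant $\beta^\pm$ almost everywhere on $L$. By (a), $\beta^\pm$ maximizes $J(\theta,\cdot)$. By monotonicity, $\phi^\pm\ge\beta^\pm$ almost everywhere on the whole type space.

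*The constants agree.* Suppose they differ, and let $\beta<\bar u$ be the smaller one. Draw $\Phi\in\{\phi^+,\phi^-\}$ independently of the types, with probabilities that make the expected surplus zero. Both probabilities are positive, so $\mathbb ES(\Phi)>0$. By (b) and the independence of $\Phi^i$ and $\alpha_i$,

$$
\mathbb E[G(\Phi)-G(\Phi^i)]\le(1-\ell_i)\,\mathbb ES(\Phi^i),\qquad
\ell_i\,\mathbb ES(\Phi^i)=\mathbb E[\mathbf 1_{L_i}S(\Phi)]\le\mathbb ES(\Phi).
$$

Budget balance and (8) now give

$$
\lambda\beta\,\mathbb ES(\Phi)\le\lambda\,\mathbb ER(\Phi)\le\sum_i\frac{\lambda K_i(1-\ell_i)}{\ell_i}\,\mathbb ES(\Phi)<\theta\,\mathbb ES(\Phi).
$$

Thus $\lambda\beta<\theta$, contradicting Lemma 2. Hence $\beta^+=\beta^-$.

*Joining the schedules.* Put $\tau(\alpha)=\sum_i(\alpha_i-x_i)_+$. For $s\ge0$, let $\phi_s^\pm$ equal $\phi^\pm$ on $\{\tau\le s\}$ and $\max\{\phi^+,\phi^-\}$ elsewhere. The function $\tau$ is nondecreasing and does not vary with $\alpha_i\in L_i$. So each $\phi_s^\pm$ is a schedule satisfying (a) and (b).

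Under (b), $\mathbb EG(\phi^i)=\mathbb E[G(\phi)\mid\alpha_i\in L_i]$. On such schedules, therefore, $\mathcal B$ ignores null sets and is continuous under almost everywhere convergence. Since $\tau$ has no atom in $(0,\infty)$, $\mathcal B(\phi_s^\pm)$ is continuous in $s\ge0$.

For large $s$, $\phi_s^\pm=\phi^\pm$. At $s=0$ the two schedules agree almost everywhere, because $\{\tau=0\}$ equals $L$ up to a null set. The intermediate value theorem completes the proof. ∎

**Proof of sufficiency in Theorem 1(1).** Let $\lambda$ minimize $D$. If $\lambda\le0$, apply Theorem 2. If $\lambda>0$, Lemmas 3 and 5 give a balanced schedule of value $D(\lambda)$, which is optimal by Theorem 2. ∎

**Proof of Theorem 3.** By Corollary 1, $\lambda>0$. The first assertion follows from the preceding proof and Lemma 4.

If $G$ is regular, $\psi$ is continuous and strictly increasing, and $\psi(0)<0<\theta$. Lemma 4 then gives $D(\lambda)=\mathbb E(\omega-\psi)_+$. For a feasible $(a,c)$, put $b(u)=a(0,u)$. By (1a) and (7),

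$$
\mathbb E[wa]=\mathbb E[(\omega-\psi)a]-\mathbb E[\delta_1(a-b)]-\lambda K\,\mathbb E[c-a+b].
$$

The two subtracted terms are nonnegative by (1b). Optimality therefore forces, almost everywhere,

$$a=\mathbf 1\{\psi\le\omega\},\qquad b=\mathbf 1\{\psi\le\theta\},\qquad c=a-b.$$

This is the stated schedule. The original formulation has the same value and a smaller feasible set, so it has the same unique optimum. ∎

**Proof of Theorem 4.** Let $\lambda$ minimize $D$ on $[0,\infty)$. If $\lambda=0$, the schedule $\phi^+$ of Lemma 3 runs no deficit and attains $D(0)=\mathbb E[w_+]$, which no protocol can exceed. If $\lambda>0$, Lemmas 3 and 5 give a balanced schedule of value $D(\lambda)$. It remains to bound every admissible protocol by $D(\lambda)$.

Let $a$ and $c_i$ be the equilibrium probabilities of exclusivity and of inspecting $i$. Put $q_i=\inf_{\alpha_i>0}\mathbb E[a\mid\alpha_i]$. Every positive type strictly prefers exclusivity and can copy the strategy of any type $s$. Play is then the same as for type $s$ until $i$ is inspected. Hence $q_i\ge\mathbb E[a-c_i\mid\alpha_i=s]$ for all $s$, and

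$$
\lambda K_i\,\mathbb E[a-c_i]\le\lambda K_iq_i\le\mathbb E[\delta_ia].
$$

For the CU, Myerson's characterization [9] says that $A(u)=\mathbb E[a\mid u]$ is nonincreasing, and that the expected payment is $\mathbb E[ra]$ minus the payoff of type zero. Admissibility thus gives $\mathbb E[ra]\ge\sum_iK_i\mathbb Ec_i$. Combining these inequalities with (7),

$$
\mathbb E[wa]\le\mathbb E[(w+\lambda r)a]-\lambda\sum_iK_i\mathbb Ec_i\le\mathbb E[(\omega-\psi)a].
$$

Let $y(z)$, $0<z<1$, be the nonincreasing rearrangement of the random variable $\omega$. Since $0\le a\le1$ and $\omega$ is independent of $u$, we have $\mathbb E[\omega a\mid u]\le\int_0^{A(u)}y(z)\,dz$. Each set $\{u:A(u)>z\}$ is an initial interval, so

$$
\mathbb E[(\omega-\psi)a]\le\int_0^1\!\int_{\{A>z\}}\big(y(z)-\psi\big)\,dG\,dz\le\int_0^1\max_pJ(y(z),p)\,dz=D(\lambda).\qquad∎
$$

## C Appendix: When Lotteries Are Necessary

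Let $M=\max|r|$. We first bound how much inspection a binary allocation can finance.

**Lemma 6.** *Let $(a,c)$ be feasible in Formulation 1, with $a$ binary almost everywhere. There are a number $\beta\in[0,\bar u]$ and a measurable $\phi\ge\beta$ such that $a=\mathbf 1\{u\le\phi(\alpha)\}$ almost everywhere and*

$$
(K-M)\,\mathbb E[G(\phi)-G(\beta)]\le R(\beta).
$$

*Proof.* Put $\phi(\alpha)=\sup\{u:a(\alpha,u)>0\}$, with $\sup\emptyset=0$, and $\beta=\phi(0)$. Monotonicity in $u$ gives the form of $a$. By (1b), $\phi\ge\beta$, and $c=1$ almost everywhere on $\{\beta<u<\phi(\alpha)\}$. Hence

$$
K\,\mathbb E[G(\phi)-G(\beta)]\le\mathbb ER(\phi)\le R(\beta)+M\,\mathbb E[G(\phi)-G(\beta)].\qquad∎
$$

### C.1 Necessity of the Two Conditions

For $0<\eta\le\bar u$, let

$$t_\eta(\alpha,u)=\alpha+(u-\eta)_+,\qquad V_\eta(p)=\int_p^{\bar u}\min\{u,\eta\}\,dG.$$

Each $t_\eta$ belongs to the class in Theorem 1(2), and $t_{\bar u}$ is independent interference.

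**Lemma 7.** *Suppose a random price $P$ with average transaction price $k$ satisfies $\mathbb EV_\eta(P)>V_\eta(k)$. Then, under $t_\eta$ and for some $F,v,K$, a feasible solution of the original formulation strictly beats every feasible solution of Formulation 1 with almost everywhere binary $a$.*

*Proof.* Since $V_\eta$ is largest at $0$, we have $k>0$. For $n\ge2$, choose a positive continuous density on $[0,n^2+1]$ with

$$
\Pr(\alpha>n^2)=1/n,\qquad\mathbb E[\alpha\mathbf 1\{\alpha\le n^2\}]\le1/n .
$$

Set $v=n^2+1+\bar u$ and $K=(n-1)k$. Up to an additive constant, the objective is

$$\Gamma=\mathbb E\big[(\min\{u,\eta\}-\alpha)(1-a)\big].$$

Let $b(u)=\Pr(P\ge u)$. Take $(a,c)=(b,0)$ for $\alpha\le n^2$ and $(a,c)=(1,1-b)$ otherwise. Revenue is $(1-1/n)\mathbb ER(P)$, and inspection costs $(1-1/n)k\,\mathbb ES(P)$. These are equal. Also $a(1-c)=b=a(0,\cdot)$, so this solution is feasible in the original formulation. It has

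$$
\Gamma\ge(1-1/n)\,\mathbb EV_\eta(P)-1/n .
$$

Suppose that, for infinitely many $n$, a binary solution does at least as well. Take $\beta_n$ and $\phi_n$ from Lemma 6. Its value is $\Gamma_n=\mathbb E[V_\eta(\phi_n)-\alpha S(\phi_n)]$. For large $n$ this is nonnegative, so $\mathbb E[S(\phi_n)\mathbf 1\{\alpha>n^2\}]\le\bar u/n^2$. For large $n$, Lemma 6 then gives

$$
R(\beta_n)\ge\big((n-1)k-M\big)\Big(\frac{S(\beta_n)}n-\frac{\bar u}{n^2}\Big).
$$

A limit point $\beta$ of $(\beta_n)$ satisfies $R(\beta)\ge kS(\beta)$, so $\beta\ge k$. Since $\Gamma_n\le V_\eta(\beta_n)$, we obtain $\mathbb EV_\eta(P)\le V_\eta(\beta)\le V_\eta(k)$, a contradiction. ∎

**Proof of necessity in Theorem 1(1) and (2).** If $G$ is not lottery-proof, apply Lemma 7 with $\eta=\bar u$.

If $G$ is not regular, then $q\mapsto R(S^{-1}(q))$ is not concave, because its derivative is $-r(S^{-1}(q))$. So there are a two-point random price $P$ and a price $p_0$ with $\mathbb ES(P)=S(p_0)$ and $\mathbb ER(P)>R(p_0)$. It follows that $\bar p>p_0$, and hence $\mathbb ES(P)>S(\bar p)$. As $\eta\downarrow0$, $V_\eta/\eta\to S$ uniformly. Lemma 7 therefore applies for small $\eta$. Its conclusion covers both formulations. ∎

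### C.2 Power Interference

**Proof of Theorem 5.** Here $w=(\alpha-1)u$. Put $\gamma=\bar\alpha-1>0$. Since $\mathbb E\alpha=1$, we have $\mathbb E[wa]=\mathbb E[w(a-b)]$ for every bounded function $b$ of $u$ alone.

*Upper bounds.* Take $b=a(0,\cdot)$. By (1b) and (1a),

$$
\mathbb E[wa]\le\gamma\bar u\,\mathbb Ec=\gamma\bar u\,\mathbb E[ra]/K\le\gamma\bar uR^*/K .
$$

The last step holds because each $a(\alpha,\cdot)$ is a mixture of posted prices.

For binary $a$, take $\beta$ and $\phi$ from Lemma 6. If $\beta=\bar u$, the value is zero. Otherwise, the mean of $u$ on any interval $(\beta,p]$ is at most $V(\beta)/S(\beta)$. So for $K>M$,

$$
\mathbb E[wa]\le\gamma\,\mathbb E\int_\beta^{\phi}u\,dG\le\gamma\,\frac{V(\beta)}{S(\beta)}\cdot\frac{R(\beta)}{K-M}\le\frac{\gamma N^*}{K-M}.
$$

*A deterministic mechanism.* Let $\beta\in(0,\bar u)$ attain $N^*$. Since $V(\beta)<\bar uS(\beta)$, we have $N^*<\bar uR^*$. Use price $\beta$ for $\alpha\le x$ and price $\bar u$ otherwise. The budget balances when $\beta F(x)=K(1-F(x))$, and this $x$ tends to $\bar\alpha$ as $K\to\infty$. The value is at least

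$$(x-1)(1-F(x))V(\beta)=(x-1)F(x)N^*/K.$$

This proves the limit for $\mathrm{DET}$.

*A randomized mechanism.* Let $p^*\in(0,\bar u)$ attain $R^*$. Fix $y\in(p^*,\bar u)$, $s\in(0,\tfrac12]$ and $\kappa\in[s/2,s]$. Define

$$
b(u)=\begin{cases}1,&u\le p^*,\\ s,&p^*<u\le y,\\ s/2,&u>y,\end{cases}
\qquad
(a,c)=\begin{cases}(s,\kappa),&\alpha>x\text{ and }u>y,\\ (b,0),&\text{otherwise.}\end{cases}
$$

Constraints (1b) and (1c) hold. Revenue is $(1-s)R^*+\tfrac s2F(x)R(y)$, and inspection costs $K\kappa(1-F(x))S(y)$. For large $K$, some $x$ equates the two, and $x\to\bar\alpha$ as $K\to\infty$. Once $x>1$,

$$
\mathbb E[wa]\ge(x-1)\,y\,\frac s2\,(1-F(x))S(y)\ge(x-1)\,y\,\frac{s}{2\kappa}\cdot\frac{(1-s)R^*}{K}.
$$

Take $\kappa=s/2$. Letting $K\to\infty$, and then $s\downarrow0$ and $y\uparrow\bar u$, gives the limit for $\mathrm{OPT}$.

Now take $s=\kappa=\tfrac12$. Then $a(1-c)=b$ everywhere, so the solution is feasible in the original formulation. Letting $K\to\infty$ and then $y\uparrow\bar u$ gives the bound for $\mathrm{OPT}_{\rm orig}$. ∎

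**Proof of Theorem 1(3).** Take $F$ uniform on $[0,2]$ and $v=2\bar u$. By Theorem 5, $\mathrm{OPT}>\mathrm{DET}$ for large $K$. ∎

**Proof of Corollary 2.** Here $r(u)=1-e^{u-\bar u}-u$ is strictly decreasing. With $Z=1-e^{-\bar u}$,

$$
ZR^*\ge ZR(1)\ge e^{-1}-e^{-10}>0.367,\qquad ZN^*\le\max_{p\ge0}p(1+p)e^{-p}<0.85 .
$$

The last maximum is attained at $p=(1+\sqrt5)/2$. Theorem 5 gives

$$\liminf_{K\to\infty}\frac{\mathrm{OPT}_{\rm orig}}{\mathrm{DET}}\ge\frac{\bar uR^*}{4N^*}>\frac{\bar u}{10}.\qquad∎$$
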